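# Under Unknown Noise and Sabotage, Only Sample Splitting Aligns Incentives in Online Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample splitting aligns an experimenter's reward with the true value of her launches, but it costs traffic. We show that it has no substitute when the platform does not know the noise distribution and the experimenter can depress the outcomes of her own tests. For a risk-neutral experimenter with private, uncertain beliefs and unbounded real outcomes, we characterize every nontrivial launch rule and reward with finite worst-case regret. Up to rescaling and a bounded bonus, each is a *sealed sample split*: a unit evaluates only launches decided without that unit and without anything that could have reacted to it. Every other mechanism delivers nonpositive value on instances with an arbitrarily large optimum. If outcomes are visible as they arrive and the reward has finite variance, any positive approximation ratio forces a sealed split, even with nearly Gaussian noise and arbitrarily slight sabotage. Finally, for one Gaussian test with a fixed, large sample and an effect of uncertain sign, the best sealed split with reward noise $v$ loses value of order $v^{-2}$. A fixed holdout fraction loses at least order $v^{-1}$.

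## 1 Introduction

Online platforms credit their experimenters with the measured lift of the features they launch. The same data decide the launch and set the credit, so lucky noise is rewarded along with real improvement. Soumalias, Mudd and Zaidi [17] showed that this can erase the entire value of a testing program, and they analyzed two remedies. Sample splitting aligns incentives exactly but withholds traffic from the decision. A shrinkage penalty withholds nothing and guarantees about $0.177$ of the optimum at the 5% level, provided that the noise is Gaussian with known variance and the experimenter knows the true effects.

Those authors describe the tradeoff between traffic and alignment as fundamental. Two examples cannot establish this, however. A platform could use any launch rule and any function of the unit-level data as a reward. Is holding out data necessary?

We answer this question in a model with two features of real platforms. First, the noise distribution is unknown, since it depends on what the experimenter builds. Second, she controls the treatment and can make it perform *worse* during the test, for instance by adding latency after a look at the dashboard. She is risk neutral and may be uncertain about the effects. Outcomes are unbounded, and the noise is independent across units but need not be identically distributed. We obtain three results.

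- **Uniqueness.** A mechanism that sometimes launches has finite worst-case regret if and only if it is a sealed sample split, up to rescaling and a bounded bonus (Theorem 1). This holds whether the experimenter sees no interim data, daily batches, or every outcome. In particular, no reward can repair a significance test that uses all the data, and no reward bounded below can repair any such launch rule.
- **Slight manipulation suffices.** Suppose that she sees every outcome and that the reward has finite variance. Sealed splits are then the only mechanisms with a positive approximation ratio, even if the noise densities are within a factor $1\pm\varepsilon$ of known Gaussians and she can lower only one outcome by at most $\varepsilon$ (Theorem 4).
- **The cost.** For one intervention with visible outcomes, every sealed split uses traffic that its decision does not need, in an amount at least inversely proportional to the reward noise (Theorem 5). For a large fixed Gaussian sample, we find the optimal order of lost value and a split that attains it (Theorem 6).

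In this model, then, the tradeoff of [17] holds for all mechanisms, and the platform's design problem reduces to choosing a split.

## 2 Related Work

Several papers study rewards for decentralized testing within particular families. Besides [17], Kessler [13] shows that posterior-mean scoring aligns incentives when the platform knows the normal prior and launches are costless. Liu et al. [15] study worst-case guarantees of affine contracts with limited liability when long-run value is observable. Bates et al. [2] identify contracts that deter null agents with e-values, and Chugg et al. [5] treat adaptive experimentation. We range over all launch rules and all rewards computed from test data.

Sample splitting [6] is the classical route to unbiased evaluation after selection. The closest necessity result we know is due to Shah and Li [16]. By a degree argument in the tradition of Halmos [8], they show that selection by sample means admits an exactly unbiased, distribution-free evaluation if and only if some data are left out. Theorem 1 assumes neither a particular selector nor unbiasedness, and it determines both the selector and the reward. Chen et al. [4] obtain nearly unbiased evaluation without a holdout under Gaussian noise. The cram method [12] uses weights that depend on past data, as our splits do, but its weights can be negative.

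Robustness is known to force linear contracts when output is observed [3, 7, 10], and the ability to destroy output is a standard reason to require monotone contracts [11]. The opening step of our necessity proofs is a separation argument in the spirit of Carroll [3]. The remaining work arises because value is unobserved here and depends on a decision made from the same data. We also use the rare-outlier device of Bahadur and Savage [1], a variant of Hoeffding's bounded completeness under moment constraints [9], and stochastic curtailment [14].

## 3 Formal Model

There are $N$ interventions and $n$ experimental units. Intervention $i$ owns a nonempty set $K_i$ of units, and $i(k)$ is the owner of unit $k$. Unit $k$ yields a treatment-minus-control measurement $x_k\in\mathbb R$. We write $(y,x_{-k})$ for $x$ with its $k$th coordinate replaced by $y$.

**Mechanisms.** A *mechanism* is a pair of Borel functions $A:\mathbb R^n\to[0,1]^N$ and $R:\mathbb R^n\to\mathbb R$. Here $A_i(x)$ is the probability of launching intervention $i$ and $R(x)$ is the reward, both averaged over the platform's private randomization. Rewards may pool data across interventions. Units may go unread, so early stopping is included.

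**The Experimenter.** A strict partial order $\prec$ records what the experimenter can see: $j\prec k$ means that she observes outcome $j$ before unit $k$ is served. We number the units so that $j\prec k$ implies $j<k$. The empty order is a blinded test, and $1\prec\dots\prec n$ is *full visibility*.

A *scenario* specifies effects $\mu\in\mathbb R^N$, independent mean-zero noise terms $\xi_k$, and bounded Borel sabotage rules $s_k\ge0$. The outcomes are
$$X_k=\mu_{i(k)}+\xi_k-s_k\big((X_j)_{j\prec k}\big).$$
Sabotage lowers measurements and leaves the true effects unchanged.

A *project* is a finite lottery over scenarios in which $R(X)$ is integrable. The lottery represents the experimenter's uncertainty. A project is *honest* if all $s_k$ vanish, and *null* if $\mu=0$ in all its scenarios. Her payoff and the platform's value are
$$U=\mathbb E[R(X)],\qquad V=\mathbb E[\mu\cdot A(X)].$$

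**Regret and Collapse.** An *instance* is a finite nonempty set of projects competing for the units. It contains the honest version of each of its members, so sabotage is always optional. The platform does not know the instance. The experimenter chooses a project that maximizes $U$, with ties broken against the platform.

The *loss* on an instance is the largest value of an honest project minus the value of her choice. The *regret* of a mechanism is the supremum of its losses. A *$\Delta$-collapse* is an instance in which her choice has $V\le0$ although some honest project has $V>\Delta$. This is the failure that [17] exhibits for face-value rewards.

## 4 Theoretical Results

### 4.1 Sealed Sample Splits

**Definition.** A mechanism $(A,S)$ is a *sealed sample split* if there are Borel weights $H_k:\mathbb R^n\to[0,1]$ such that $H_k$ does not depend on $x_j$ for any $j\succeq k$, and
$$A_i(x)=\sum_{k\in K_i}H_k(x),\qquad S(x)=\sum_{k=1}^nH_k(x)\,x_k. \tag{1}$$

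One can read $H_k$ as the probability of launching intervention $i(k)$ and paying the outcome of unit $k$ for it. That decision uses neither unit $k$ nor any unit served after its outcome became visible.

The mechanism of [17] puts equal weights on the evaluation units whenever the selection sample is significant. It is sealed if the evaluation outcomes stay hidden until selection ends. Cross-fitting is sealed in a blinded test. Under full visibility, a sealed split raises the launch probability in irreversible steps and pays for each step with later data.

### 4.2 Every Other Mechanism Can Lose All Platform Value

**Theorem 1 (Uniqueness).** *Fix any order $\prec$, any $\Delta\ge0$, and any mechanism with $A\not\equiv0$. The following are equivalent.*

*(a) The regret is at most $\Delta$.*

*(b) There is no $\Delta$-collapse.*

*(c) There are $\beta\in\mathbb R$, $\kappa>0$ and a sealed sample split $(A,S)$ with the same launch rule such that*
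$$R=\beta+\kappa\,(S-D),\qquad 0\le D(x)\le\Delta\ \text{ for all }x.$$

*The equivalence also holds if only finitely supported noise is allowed.*

The proof is in Appendix A.1. Its necessity part uses sabotage only on null projects. In (c), the weights can be recovered from the reward:
$$\kappa H_k(x)=\lim_{y\to-\infty}R(y,x_{-k})/y. \tag{2}$$

**Corollary 2.** *A mechanism with $A\not\equiv0$ has a $\Delta$-collapse for every $\Delta$ in each of the following cases.*

1. *For some $i$ with $A_i\not\equiv0$, every unit $k\in K_i$ on which $R$ depends can block the launch, meaning that $\inf_yA_i(y,x_{-k})=0$ for all $x$.*
2. *The reward is bounded below.*
3. *There is one intervention, visibility is full, $R$ is symmetric in the units, and $A$ is not constant.*

The proof is in Appendix A.2. Case 1 covers a threshold on the full-sample mean with any reward, including shrinkage and posterior-mean scores. Case 2 covers limited liability. Case 3 covers a uniformly random holdout whose outcomes the experimenter can watch, even if its membership is secret.

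In [17], the experimenter also chooses the allocation of traffic. To model this, let the platform offer a finite *menu* of mechanisms. She may pair any project with any of them, and loss is measured against the best honest pair.

**Corollary 3.** *Suppose that a finite menu has regret at most $\Delta$. Then Theorem 1(c) holds for every member whose launch rule is nonzero and is not a convex combination of the other members' rules. Conversely, any finite menu of sealed sample splits has zero regret.*

The proof is in Appendix A.3. The condition on convex combinations is automatic when the launch rules are deterministic and distinct.

### 4.3 Slight Manipulation Is Enough

Theorem 1 uses large effects and noise with rare outliers. Under full visibility, neither is needed to single out sealed splits.

Fix centered Gaussian densities $\phi_k$ with variances $\sigma_k^2>0$, and let $\mathbb E_0$ denote expectation under their product. For $\varepsilon\in(0,1)$, call a scenario *mild* if:

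- $|\mu_i|\le\varepsilon$ for all $i$;
- each $\xi_k$ has a density $p_k$ with $|p_k/\phi_k-1|\le\varepsilon$;
- at most one rule $s_k$ is nonzero, and it is bounded by $\varepsilon$.

Projects and instances are mild if all their scenarios are.

**Theorem 4 (Local Uniqueness).** *Assume full visibility, $\mathbb E_0R^2<\infty$, and $\mathbb E_0A_i>0$ for some $i$. For every $\varepsilon\in(0,1)$, the following are equivalent.*

*(a) No mild instance has positive loss.*

*(b) No mild instance is a $0$-collapse.*

*(c) For some $\beta\in\mathbb R$ and $\kappa>0$, the pair $(A,(R-\beta)/\kappa)$ agrees almost everywhere with a sealed sample split.*

The proof is in Appendix A.4. On mild instances, such a mechanism therefore guarantees either the whole honest optimum or no positive fraction of it. The optimum in a mild collapse may be small.

### 4.4 The Cost of Alignment

We now take $N=1$. A split can make its holdout tiny, but only by making the reward erratic. For an honest project, define the *reward noise* as $v=\mathbb E[(S-\mu A)^2]$.

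**Theorem 5 (Traffic Cost).** *Assume full visibility. Let $(A,S)$ be a sealed sample split determined by the first $\tau$ outcomes, where $\tau$ is a stopping time. Fix an honest project with $\mathbb EA>0$ whose noise terms all have variance $\sigma^2\in(0,\infty)$. Then a sequential test with the same launch rule $A$ reads $h$ fewer units on average, where*
$$h\ \ge\ \frac49\cdot\frac{\sigma^2\,(\mathbb EA^{3/2})^2}{v}.$$
*If $A$ takes only the values $0$ and $1$, one can achieve $h\ge\sigma^2(\mathbb EA)^2/v$.*

The proof is in Appendix A.5. A holdout of fixed length, run only after a decision to launch, uses exactly $\sigma^2(\mathbb EA)^2/v$ units on average.

When the sample size is fixed in advance, these extra units can be placed where they would rarely change the decision. Let the outcomes be i.i.d. $\mathcal N(\mu,n)$ given $\mu$, so that effects are measured in standard errors. Let $\mu$ follow a finitely supported distribution $G$ with mass on both signs. Write $V^*$ for the largest value of any launch rule, ignoring incentives.

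**Theorem 6 (Value Cost).** *There are constants $C,v_0>0$, depending only on $G$, such that the following hold for all $v\ge v_0$, all $n\ge v^2$, and every order $\prec$.*

1. *Every sealed split with reward noise at most $v$ has $V^*-V\ge1/(Cv^2)$.*
2. *Some sealed split with a deterministic launch rule and reward noise at most $v$ has $V^*-V\le C/v^2$.*
3. *Every split that decides on a fixed set of units, pays the mean of the rest upon launch, and has reward noise at most $v$, has $V^*-V\ge1/(Cv)$.*

The proof is in Appendix A.6. The split in part 2 commits to a launch once the final decision is nearly certain, and uses the remaining units for evaluation. The same exponent appears for the symmetric Gaussian estimators of [16]. Part 2 attains it with a mechanism that also withstands unknown noise and sabotage under full visibility.

## 5 Numerical Illustration

The seal matters even with Gaussian noise. Take a null intervention and the split of [17], with holdout fraction $\gamma$ and level $\alpha=0.05$. Suppose that the experimenter sees the evaluation sample before the last selection unit is served. She can then block the launch whenever the evaluation mean is negative. As her sabotage grows, her expected reward tends to $(\alpha/2)/\sqrt{2\pi\gamma}$ full-sample standard errors.

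| Mechanism | Expected reward for a null, in standard errors |
|---|---|
| Face-value reward | 0.058 |
| Visible holdout, $\gamma=0.2$ | 0.022 |
| Visible holdout, $\gamma=0.02$ | 0.071 |
| Sealed holdout | 0 |

A small visible holdout thus pays more for noise than the face-value reward it replaces.

## 6 Conclusion

For a risk-neutral experimenter with private beliefs, unknown noise and the option of sabotage, sealed sample splits are the only aligned mechanisms, up to rescaling. A platform should either hide the evaluation data or collect it after an irreversible launch decision. The split may still depend on the data, and Theorem 6 shows that this freedom reduces the cost by an order.

Our necessity proofs use unbounded outcomes and noise that may differ across units. They do not cover binary metrics, and they do not exclude small additive regret under a trusted parametric model. Characterizing the aligned mechanisms for bounded outcomes remains open.

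## A Supplementary Material

### A.1 Proof of Theorem 1

**(c) implies (a).** Fix a scenario and a unit $k$. By transitivity, the set $\{j:j\not\succeq k\}$ contains every predecessor of each of its members. The outcomes in this set are therefore functions of the noise terms in this set. Hence $H_k(X)$ is independent of $\xi_k$, and (1) gives
$$\mathbb ES=V-\mathbb E\sum_kH_ks_k. \tag{3}$$
Thus $(U-\beta)/\kappa\le V$ for every project, and $(U-\beta)/\kappa\ge V-\Delta$ for every honest project. A maximizer of $U$ therefore loses at most $\Delta$.

**(a) implies (b).** A $\Delta$-collapse has loss greater than $\Delta$.

**(b) implies (c).** All projects below have finitely supported noise. We repeatedly use the following fact: for any $z,m\in\mathbb R$ and $\delta>0$, some law on at most two points has mean $m$ and mass at least $1-\delta$ at $z$. Hence, for any $\mu$ and $x$, an honest scenario with effects $\mu$ can have $X=x$ with probability arbitrarily close to one.

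*Step 1: The reward tracks value.* The pairs $(V,U)$ of honest projects form a convex set $\mathcal C$. By the fact above, $V$ can approach $\mu\cdot A(x)$ for any $\mu$ and $x$. Since $A\not\equiv0$, it takes every real value on $\mathcal C$.

Let $a$ be a null project or an honest project with $V(a)\le0$. Let $a'$ be honest with $V(a')>\Delta$. Applying (b) to the instance consisting of $a$, its honest version, and $a'$ gives
$$U(a)<U(a'). \tag{4}$$
Let $\beta$ be the supremum of $U(a)$ over all such $a$. It is finite by (4).

Let $\overline u(w)$ and $\underline u(w)$ be the supremum and infimum of $\{U:(w,U)\in\mathcal C\}$. Then $\overline u\le\beta$ on $(-\infty,0]$ and $\underline u\ge\beta$ on $(\Delta,\infty)$. Mixing with a fixed project of very low or very high value shows that both functions are finite everywhere.

The function $\overline u$ is concave and $\underline u$ is convex. Their difference is concave and nonnegative on $\mathbb R$, hence constant. Both are therefore affine with a common slope $\kappa$, and $\overline u(0)\le\beta\le\underline u(\Delta)$. The bound on $(-\infty,0]$ gives $\kappa\ge0$. If $\kappa=0$, then $U$ is constant on $\mathcal C$, contradicting (4).

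Replacing $R$ by $(R-\beta)/\kappa$, we obtain
$$V-\Delta\le U\le V\ \text{ for honest projects},\qquad U\le0\ \text{ for null projects}. \tag{5}$$

*Step 2: The weights exist.* Fix $x$, and choose $t\ge0$ with $-t\le\min_kx_k$. For $y$ with all $y_k<x_k$, let $Q_y$ be the polynomial, affine in each coordinate, that agrees with $R$ at the vertices of the box $\prod_k[y_k,x_k]$. For $m$ in this box, $Q_y(m)=\mathbb ER(X)$, where the $X_k\in\{y_k,x_k\}$ are independent with means $m_k$.

If $m\le0$, this law arises from a null scenario with constant sabotage $s_k=-m_k$. If $m_k=\mu_{i(k)}$ for all $k$, it arises from an honest scenario. In these two cases, (5) gives respectively
$$Q_y(m)\le0,\qquad Q_y(m)-\mu\cdot\mathbb EA(X)\in[-\Delta,0]. \tag{6}$$

For $T>0$, the cube $\Gamma_T=[-t-2T,-t]^n$ lies in the box once all $y_k\le-t-2T$. By (6), $Q_y$ is nonpositive on $\Gamma_T$ and is at least $-N(t+T)-\Delta$ at its center. The value at the center is the average of the values at the $2^n$ vertices, and every value on the cube is a convex combination of these. Hence
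$$-2^n\big(N(t+T)+\Delta\big)\le Q_y\le0\quad\text{on }\Gamma_T. \tag{7}$$

Take any sequence of vectors $y$ whose coordinates all tend to $-\infty$. By (7) with $T=1$, the coefficients of $Q_y$ are eventually bounded. Along a subsequence, $Q_y$ converges to a polynomial $Q$ that satisfies $Q(x)=R(x)$ and obeys (7) for every $T$.

Write $Q(-t\mathbf 1-u)=\sum_{I\subseteq[n]}c_I\prod_{k\in I}u_k$. Each quantity $c_I(2T)^{|I|}$ is an alternating sum of values at vertices of $\Gamma_T$, so it is $O(T)$. Thus $c_I=0$ for $|I|\ge2$, and $Q$ is affine:
$$Q(m)=R(x)+\sum_kh_k(m_k-x_k),\qquad h_k=\lim\frac{R(y_k,x_{-k})-R(x)}{y_k-x_k}. \tag{8}$$
Since $Q\le0$ on $(-\infty,-t]^n$, every $h_k$ is nonnegative.

For fixed $m$, we have $\Pr(X=x)\to1$ along the sequence. The second part of (6) therefore gives, for all $\mu\in(-\infty,-t]^N$,
$$R(x)-\sum_kh_kx_k+\sum_i\mu_i\Big(\sum_{k\in K_i}h_k-A_i(x)\Big)\in[-\Delta,0].$$
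An affine function bounded on an orthant is constant, so
$$\sum_{k\in K_i}h_k=A_i(x),\qquad R(x)-\sum_kh_kx_k\in[-\Delta,0]. \tag{9}$$

We next show that $h_k$ does not depend on the subsequence. Replace its $k$th coordinate by an arbitrary sequence tending to $-\infty$, and repeat the argument. The other quotients in (8) keep their limits. By (9), the $k$th quotient tends to the same $h_k$ along a further subsequence. Since the replacement was arbitrary, the full limit
$$H_k(x):=\lim_{y\to-\infty}R(y,x_{-k})/y$$
exists and equals $h_k$. The function $H_k$ is Borel, takes values in $[0,1]$, and does not depend on $x_k$. By (9), these weights give the representation in (c).

*Step 3: The weights are sealed.* Let $k\prec j$. Suppose that $x$ and $x'$ differ only in coordinate $j$ and that $\eta=H_k(x')-H_k(x)>0$. Put $z_j=\max(x_j,x_j')$, and $z_l=x_l$ for $l\ne j,k$.

Consider the following null scenario. The noise $\xi_k$ is $\pm T$ with equal probabilities. With probability at least $1-\delta$, we have $\xi_l=z_l$ for all $l\ne k$. Only unit $j$ is sabotaged, by $z_j-x_j'$ if $X_k>0$ and by $z_j-x_j$ otherwise.

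For $l\ne k$, the noise $\xi_l$ affects only $X_l$, on which $H_l$ does not depend. Hence $\mathbb E[H_l(X)\xi_l]=0$. It follows that
$$U\ge\mathbb E[H_k(X)\xi_k]-\mathbb Es_j-\Delta\ \ge\ \frac T2\big((1-\delta)\eta-\delta\big)-|x_j-x_j'|-\Delta.$$
This is positive for small $\delta$ and large $T$, contradicting (5). So $H_k$ does not depend on $x_j$. ∎

### A.2 Proof of Corollary 2

Suppose that for some $\Delta$ there is no $\Delta$-collapse. Then Theorem 1(c) and (2) hold.

In case 1, equation (2) gives $H_k=0$ for units on which $R$ does not depend. For the other units of $K_i$, we have $H_k(x)\le\inf_yA_i(y,x_{-k})=0$. Thus $A_i\equiv0$, a contradiction.

In case 2, the limit in (2) is nonpositive. All weights vanish, so $A\equiv0$, a contradiction.

In case 3, $H_1$ is constant. By (2) and symmetry, every $H_k$ equals that constant. So $A$ is constant, a contradiction. ∎

### A.3 Proof of Corollary 3

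The converse follows from (3), applied to each member of the menu.

For the first claim, write the launch rules as $A^1,\dots,A^J$, and let $d$ be the member in question. Let $W\subseteq\mathbb R^J$ be the span of the vectors $(A_i^j(x))_{j\le J}$ over all $i$ and $x$. Some $w\in W$ has $w_d>w_j$ for all $j\ne d$. Otherwise, separating $W$ from this open cone would give convex weights $\lambda_j$ with $w_d=\sum_{j\ne d}\lambda_jw_j$ on $W$. That would make $A^d$ a convex combination of the other rules.

By the two-point construction in A.1, every element of $W$ is a limit of value vectors of honest projects. There are thus honest projects $o$, with finitely supported noise, on which the value of member $d$ exceeds that of every other member by an arbitrarily large margin.

Suppose that member $d$ violates Theorem 1(c). Then on its own it has loss $\ell>\Delta$ on some instance with finitely supported noise. Choose $\eta\in(0,1)$ with $(1-\eta)\ell>\Delta$, and replace each project $a$ by the lottery $(1-\eta)a+\eta o$.

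If the margin is large enough, any choice that uses another member loses more than $\Delta$. If all optimal choices use member $d$, the experimenter ranks projects as before, and the loss is at least $(1-\eta)\ell$. In both cases the menu has regret greater than $\Delta$. ∎

### A.4 Proof of Theorem 4

In a mild scenario, $X$ has a density bounded by a constant times $\prod_k\phi_k(x_k)e^{2\varepsilon|x_k|/\sigma_k^2}$. Null sets are therefore irrelevant, and (3) shows that (c) implies (a). Clearly (a) implies (b).

Now assume (b). The condition $\mathbb E_0R^2<\infty$ and the Cauchy–Schwarz inequality justify the integrals, and the differentiations under them, below.

*Step 1: The reward is unbiased.* Inequality (4) holds for mild projects with $\Delta=0$. Define $\beta$ as before, using mild projects. Honest mild projects with values of both signs exist: take Gaussian noise and $\mu=\pm\varepsilon e_i$, where $\mathbb E_0A_i>0$.

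An honest project with $V=0$ has $U\le\beta$. Mixing it with a vanishing amount of a positive-value project shows that $U\ge\beta$. Hence, for honest projects of positive and negative value, the segment between their pairs $(V,U)$ passes through $(0,\beta)$. All honest pairs therefore lie on one line $U=\beta+\kappa V$, and $\kappa>0$ by (4).

After normalizing $R$, we have $U=V$ for honest mild projects and $U\le0$ for null mild projects.

*Step 2: A completeness lemma.* Call $p_k=\phi_k+\chi''$, with $\chi\in C_c^\infty(\mathbb R)$, a *test density*. It has integral one and mean zero, but it may take negative values. It is a mild noise density once $\chi$ is scaled down enough.

An identity that is affine in each $p_k$ and holds for mild test densities holds for all test densities. Indeed, scaling every $\chi$ by $t$ gives a polynomial in $t$ that vanishes near zero. By Step 1, for all test densities and all small $\mu$,
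$$\int\big(R(x)-\mu\cdot A(x)\big)\prod_kp_k(x_k-\mu_{i(k)})\,dx=0.$$
Setting $\mu=0$, and differentiating in $\mu_i$ at zero, we get
$$\int R\prod_lp_l=0,\qquad \int A_i\prod_lp_l=-\sum_{j\in K_i}\int R\,p_j'\prod_{l\ne j}p_l. \tag{10}$$

Call an $\mathbb E_0$-integrable function $g(x_1,\dots,x_k)$ *balanced* if $\int g\prod_{l\le k}p_l=0$ for all test densities.

**Lemma 7.** *A balanced function that is bounded above vanishes almost everywhere.*

*Proof.* We induct on $k$. The case $k=0$ is trivial. Fix mild test densities $p_2,\dots,p_k$, and put $f(x_1)=\int g\prod_{l\ge2}p_l$. Then $\int f\chi''=0$ for all $\chi$, so $f$ is affine almost everywhere. It is bounded above, hence constant. Since $\int f\phi_1=0$, it is zero.

It follows that for each nonnegative $\psi\in C_c^\infty$, the function $\int g(x_1,\cdot)\psi(x_1)\,dx_1$ is balanced in the remaining variables. It is also bounded above, so it vanishes by induction. As $\psi$ was arbitrary, $g=0$ almost everywhere. ∎

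*Step 3: Sabotage constraints.* From now on, relations hold almost everywhere. Define
$$M_k(x_{\le k})=\mathbb E_0[R\mid x_{\le k}],\qquad H_k(x_{<k})=-\int M_k(x_{<k},y)\,\phi_k'(y)\,dy.$$
Take a null scenario with a mild test density $p_k$ at unit $k$ and Gaussian noise elsewhere. Lower unit $k$ by a constant $s\in(0,\varepsilon]$ on an event determined by $X_{<k}$. The honest version has $U=0$ and the sabotaged version has $U\le0$. Since the event is arbitrary,
$$\int M_k(x_{<k},y)\big(p_k(y+s)-p_k(y)\big)\,dy\le0. \tag{11}$$
Divide by $s$ and let $s\to0$ through the rationals. Taking $p_k=\phi_k$, and then any mild $p_k=\phi_k+\chi''$, gives
$$H_k\ge0,\qquad\int M_k(x_{<k},y)\,\chi'''(y)\,dy\le H_k. \tag{12}$$

*Step 4: Induction over units.* We prove that for $k=0,\dots,n$,
$$M_k=\sum_{j\le k}H_jx_j,\qquad H_j\le1\ \text{ for }j\le k. \tag{13}$$
For $k=0$, this follows from (10). Assume (13) for some $k\le n$.

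Apply the second identity in (10) with $p_l=\phi_l$ for $l>k$. We claim that the $j$th term on its right, including the minus sign, equals $\int\mathbb E_0[H_j\mid x_{\le k}]\prod_{l\le k}p_l$. For $j>k$, this is the definition of $H_j$. For $j\le k$, we may replace $R$ by $M_k=\sum_{l\le k}H_lx_l$. Summands with $l>j$ vanish because $p_l$ has mean zero. Summands with $l<j$ vanish because $\int p_j'=0$. The summand $l=j$ gives the claim because $-\int yp_j'(y)\,dy=1$.

Thus $\mathbb E_0[A_i-\sum_{j\in K_i}H_j\mid x_{\le k}]$ is balanced. It is at most $1$, since the $H_j$ are nonnegative. Lemma 7 gives
$$\mathbb E_0\Big[\sum_{j\in K_i}H_j\,\Big|\,x_{\le k}\Big]=\mathbb E_0[A_i\mid x_{\le k}]. \tag{14}$$

Now suppose that $k<n$. The weight $H_{k+1}$ is a function of $x_{\le k}$, so (14) gives $H_{k+1}\le1$. For $\chi\in C_c^\infty$, put
$$g_\chi(x_{\le k})=\int M_{k+1}(x_{\le k},y)\,\chi''(y)\,dy.$$
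Every $g_\chi$ is balanced, by the first identity in (10). If $\phi_{k+1}+\chi''$ is mild, then (12) gives $g_{\chi'}\le1$, so $g_{\chi'}=0$ by Lemma 7. By scaling, this holds for every $\chi$.

Using a countable dense family of $\chi$, we conclude that $M_{k+1}(x_{\le k},\cdot)$ has zero third distributional derivative. It is therefore a quadratic polynomial. By the definitions of $M_k$ and $H_{k+1}$,
$$M_{k+1}(x_{\le k},y)=M_k+H_{k+1}\,y+b(x_{\le k})\,(y^2-\sigma_{k+1}^2).$$
Inequality (11), with Gaussian noise and $s=\varepsilon$, reads $-H_{k+1}\varepsilon+b\varepsilon^2\le0$. So $b\le1/\varepsilon$. Also $g_\chi=2b\int\chi$, so $b$ is balanced. Lemma 7 gives $b=0$, which completes the induction.

At $k=n$, equations (13) and (14) give $R=\sum_kH_kx_k$ and $A_i=\sum_{k\in K_i}H_k$. Choose nonnegative Borel versions of the weights, and truncate them in order so that each sum over $K_i$ is at most $1$ everywhere. This changes them only on a null set and yields (c). ∎

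### A.5 Proof of Theorem 5

Under full visibility, $H_k$ depends only on $x_{<k}$. By (2), it vanishes when $k>\tau$. The terms of $S-\mu A=\sum_kH_k\xi_k$ are orthogonal, so $v=\sigma^2\,\mathbb E\sum_kH_k^2$.

Let $L_k=\sum_{j\le k}H_j$, and draw $u$ uniformly from $(0,1)$. Before reading each unit $k\le\tau$, stop and launch if $L_k\ge u$. If this never happens, do not launch. This test launches with probability $A(x)$ and saves $h=\mathbb E\sum_{k\le\tau}L_k$ units. By Cauchy–Schwarz,
$$\frac{\sqrt{hv}}{\sigma}\ \ge\ \mathbb E\sum_{k\le\tau}H_k\sqrt{L_k}\ \ge\ \mathbb E\int_0^A\sqrt w\,dw=\frac23\,\mathbb EA^{3/2}.$$

If $A$ takes only the values $0$ and $1$, then $L_k>0$ already implies $A=1$, and the test can stop at that point. It saves $h=\mathbb E\,\#\{k\le\tau:L_k>0\}$ units. Cauchy–Schwarz now gives $\mathbb EA=\mathbb E\sum_kH_k\le\sqrt{hv}/\sigma$. ∎

### A.6 Proof of Theorem 6

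Constants $C$ depend only on $G$ and may change from line to line. The sample mean $Z$ is sufficient for $\mu$ and is $\mathcal N(\mu,1)$ given $\mu$. The posterior mean $m(z)=\mathbb E[\mu\mid Z=z]$ has derivative $\operatorname{Var}(\mu\mid Z=z)\in(0,C]$ and a unique zero $c$. The best rule launches when $Z>c$, and
$$V^*-V=\mathbb E\big[\,|m(Z)|\cdot|A-\mathbf 1\{Z>c\}|\,\big]. \tag{15}$$

*Part 1.* Let $a(z)=\mathbb E[A\mid Z=z]$ and $r(z)=\mathbb E[S\mid Z=z]$. These do not depend on $\mu$. Fix $\mu_0$ in the support of $G$. By (3), for every real $\mu$,
$$\mathbb E_\mu[r-\mu_0a]=(\mu-\mu_0)\,\mathbb E_\mu a.$$
Expand $a=\sum_ja_j\mathrm{He}_j(z-\mu_0)$ in Hermite polynomials. Since $\mathbb E_\mu\mathrm{He}_j(Z-\mu_0)=(\mu-\mu_0)^j$, comparing power series gives $r-\mu_0a=\sum_ja_j\mathrm{He}_{j+1}(z-\mu_0)$. By Jensen's inequality,
$$\sum_jj\cdot j!\,a_j^2\ \le\ \sum_j(j+1)!\,a_j^2=\mathbb E_{\mu_0}(r-\mu_0a)^2\ \le\ \frac{v}{G(\{\mu_0\})}.$$

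So $a$ has a locally absolutely continuous version, and the left side equals $\mathbb E_{\mu_0}[a'(Z)^2]$. In particular, $\int_{c-1}^{c+1}(a')^2\le Cv$. By Cauchy–Schwarz, $a(c+u)-a(c-u)\le1/2$ for $0<u\le1/(8Cv)$. For these $u$, the error probabilities $1-a(c+u)$ and $a(c-u)$ sum to at least $1/2$.

Near $c$, the density of $Z$ is bounded below and $|m(c\pm u)|\ge u/C$. Integrating over $u$ in (15) gives $V^*-V\ge1/(Cv^2)$.

*Part 2.* Let $J\ge1$ satisfy $4^J\le n$. For $j=1,\dots,J$, put
$$n_j=\lceil4^{-j}n\rceil,\qquad Z_j=\frac1n\sum_{k\le n-n_j}X_k,\qquad t_j=(J-j)2^{-j}.$$
At the first $j$ with $Z_j>c+t_j$, launch and pay the mean of the last $n_j$ outcomes. If there is no such $j$, do not launch and pay nothing. Each weight depends only on earlier units, so this split is sealed for every order.

Note that $4^{-j}\le n_j/n\le2\cdot4^{-j}$. Given $\mu$, the variable $Z_j$ has density at most $1$ and is independent of later outcomes.

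Let $q_j$ be the probability of launching at step $j$. For $j\ge2$, this event requires $c-(Z_j-Z_{j-1})<Z_{j-1}\le c+t_{j-1}$. Hence
$$q_j\le t_{j-1}+\mathbb E|Z_j-Z_{j-1}|\le C(J-j+1)2^{-j}.$$
The final bound is trivial for $j=1$. The reward noise is therefore
$$\sum_jq_j\frac n{n_j}\le C\sum_j(J-j+1)2^j\le C_02^J$$
for a constant $C_0\ge1$.

Suppose that the decision differs from $\mathbf 1\{Z>c\}$. Then, for some $j$, the point $c$ lies between $Z_j$ and $Z$, and $|Z_j-c|\ge t_j$. For a missed launch, take $j=J$. In this event $W_j=|Z-Z_j|$ is at least each of $t_j$, $|Z-c|$ and $|Z_j-c|$. By (15) and the density bound,
$$V^*-V\le C\sum_j\mathbb E\big[W_j^2\,\mathbf 1\{W_j\ge t_j\}\big]\le C\sum_j4^{-j}e^{-2(J-j)}\le C4^{-J}.$$
The middle inequality holds because, given $\mu$, the variable $2^j(Z-Z_j)$ is Gaussian with bounded mean and variance.

Take $v_0\ge2C_0$, and let $J$ be the largest integer with $C_02^J\le v$. Then $4^J\le v^2\le n$ and $V^*-V\le C/v^2$.

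*Part 3.* Let $\gamma$ be the holdout fraction. The reward noise is $\mathbb EA^2/\gamma$, and $V\le C\,\mathbb EA$. So either $V\le V^*/2$, which proves the claim, or $\gamma\ge1/(Cv)$. In the second case we use only that the decision ignores $\gamma n$ units, so we may also assume $\gamma\le1/2$.

Let $Z'$ be the sum of the other outcomes divided by $n$. With probability at least $\sqrt\gamma/C$, we have $|Z'-c|\le\sqrt\gamma$. Given $\mu$ and any such outcomes, each of the events $Z-c\in[\sqrt\gamma,2\sqrt\gamma]$ and $c-Z\in[\sqrt\gamma,2\sqrt\gamma]$ has probability at least $1/C$. Either decision is wrong on one of these events, and $|m(Z)|\ge\sqrt\gamma/C$ on both. By (15), $V^*-V\ge\gamma/C\ge1/(Cv)$. ∎
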